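\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mF}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cW}{{\cal W}}
\newcommand{\Ch}{\underline{C}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\X}{{\bf X}}

\begin{document}

\title{Stabilizer Codes Do Not Achieve the Capacity of the Qubit
Depolarizing Channel for $0.151\le p\le 0.1515$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare stabilizer codes with unrestricted quantum codes in the qubit
depolarizing channel with error probability $p$. First, we bound the
equivocation of any additive quaternary code in the symmetric channel by its
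equivocation in a channel with erasures only. Next, we deduce that for
$p\le 0.1515$ the capacity of stabilizer codes, degenerate codes included,
equals the hashing bound. Finally, we give an explicit nonadditive code whose
coherent information exceeds the hashing bound for $0.151\le p\le 3/4$.

It follows that for $0.151\le p\le 0.1515$ the quantum capacity of the qubit
depolarizing channel is strictly larger than the capacity of stabilizer codes.
The gap we obtain is extremely small, but it is a gap in the asymptotic code
rate, and no choice of length, stabilizer, or decoder can close it.
\end{abstract}

\section{Introduction}

Random stabilizer codes transmit reliably through the qubit depolarizing channel
at every rate below the hashing bound
$$
\Ch(p)=1+(1-p)\log_2(1-p)+p\log_2(p/3),
$$
see \cite{bdsw}. A.~Ashikhmin \cite{ash} estimated their fidelity at these rates
with the help of quantum enumerators. He asked whether the extra structure of
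CSS codes causes a loss that survives as the length grows. The same question
arises one level higher. Does the stabilizer structure itself cause such a loss
in the depolarizing channel? Classically there is none, since linear codes
achieve the capacity of the symmetric channel over any finite field.

The question is difficult because neither of the two capacities is known in
general. Degenerate stabilizer codes exceed $\Ch(p)$ when the noise is strong
\cite{dss}, \cite{fern}. M.~Hamada's formula for the capacity of stabilizer
codes \cite{hamada}, like the formula for the quantum capacity \cite{devetak},
involves an optimization over unbounded lengths.

Much has recently been learned at both ends of the noise range. For weak noise
there is no loss: the quantum capacity equals $\Ch(p)$ for $p\le0.0444$
\cite{bhalerao}; see also \cite{mao}, \cite{lownoise}. J.~Lyu and G.~He
\cite{lyu} proved that the capacities of stabilizer and CSS codes equal $\Ch(p)$
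for $p\le0.14639\ldots$, and that their criterion cannot be satisfied for larger
$p$. For strong noise, nonadditive codes have positive rate at noise levels that
no known stabilizer code tolerates; see \cite{agarwal}, \cite{ahmed}, and the
account in \cite{bhalerao}. That comparison concerns only the stabilizer codes
found so far. To our knowledge, no value of $p$ has been exhibited at which all
stabilizer codes are provably suboptimal.

We exhibit an interval of such values. Denote by $C(p)$ the quantum capacity of
the qubit depolarizing channel, and by $C_{stab}(p)$ the supremum of the rates
achievable with stabilizer codes.

\begin{theorem}\label{thm:main}
We have $C_{stab}(p)=\Ch(p)$ for $0\le p\le0.1515$, and $C(p)>\Ch(p)$ for
$0.151\le p\le3/4$. In particular,
$$
C_{stab}(p)<C(p)\quad\mbox{for }0.151\le p\le0.1515 .
$$
\end{theorem}

For the first claim we follow the plan of \cite{lyu}, in which two entropies of
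the stabilizer are compared with one quantity defined by random erasures.
Comparisons of noise with erasures for linear codes go back to \cite{sam},
\cite{hss}. The harder of the two comparisons is obtained in \cite{lyu} from a
norm inequality. We instead deform the symmetric channel continuously into an
erasure channel. The equivocation is monotone along this deformation because
every coset of an additive code is closed under sums of an odd number of its
words.

For the second claim we write the coherent information through two relative
entropies, as in \cite{bhalerao}, \cite{mao}. Our code stores exponentially many
parities in the signs of one state, in the manner of a quantum fingerprint
\cite{bcww}.

Section~\ref{sec:prelim} collects definitions and known facts. The comparison
with erasures is proved in Section~\ref{sec:erasure} and is turned into an upper
bound on the fidelity of stabilizer codes in Section~\ref{sec:stab}.
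Section~\ref{sec:nonadd} presents the nonadditive code, and
Section~\ref{sec:cap} completes the proof of Theorem~\ref{thm:main}. Three
elementary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Entropies $H$ and relative entropies $D(\cdot\|\cdot)$ use natural logarithms.
Rates are measured in qubits per channel use.

\subsection{Quantum Depolarizing Channel}

We label $I_2,\sigma_x,\sigma_z,\sigma_y$ by the elements $0,1,\omega,\omega^2$
of $\mF_4$, and write $E_\be$ for the tensor product labeled by $\be\in\mF_4^n$.
Put
$$
a=1-p,\qquad b=p/3,\qquad \lambda=a-b .
$$
Let $P(0)=a$, let $P(x)=b$ for $x\ne0$, and let $P(\be)=\prod_iP(e_i)$. The
depolarizing channel applies $E_\be$ with probability $P(\be)$. On one qubit it
multiplies $\sigma_x,\sigma_y,\sigma_z$ by $\lambda$. Hence for
$p\le p'\le3/4$ the channel with parameter $p'$ is the channel with parameter
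$p$ followed by more depolarizing noise.

For a code $Q$, that is, a subspace of $\mathbb{C}^{2^n}$, we denote by $F(Q)$
its entanglement fidelity under the best decoder. A rate is achievable if there
are codes of growing length with at least this asymptotic rate and with
$F(Q)\to1$. The minimum fidelity used in \cite{ash} gives the same capacities
\cite{bkn}, \cite{hamada}.

The channel is realized by the isometry
\begin{equation}\label{eq:isom}
|\phi\rangle\mapsto\sum_\be\sqrt{P(\be)}\,E_\be|\phi\rangle\otimes|\be\rangle .
\end{equation}
For an input state $\rho$ on $n$ qubits, let $\rho_B$ and $\rho_E$ be the states
of the receiver and of the environment. The coherent information is
$I_c(\rho)=H(\rho_B)-H(\rho_E)$. The Lloyd--Shor--Devetak theorem
\cite{devetak} implies that for every $n$ and $\rho$
\begin{equation}\label{eq:lsd}
C(p)\ge {I_c(\rho)\over n\ln2}.
\end{equation}
For the input $I/2^n$ the two outputs are $I/2^n$ and
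$\Sigma=\sum_\be P(\be)|\be\rangle\langle\be|$. For any input, $\rho_E$ has the
same diagonal as $\Sigma$. Therefore
\begin{equation}\label{eq:gain}
I_c(\rho)=n\Ch(p)\ln2+D(\rho_E\|\Sigma)-D(\rho_B\|I/2^n).
\end{equation}

\subsection{Stabilizer Codes}

An additive code is a subgroup $S$ of $\mF_4^n$. Its dual with respect to the
trace inner product $*$ is $S^\perp$. The three nontrivial characters of $\mF_4$
are $\chi_\gamma(x)=(-1)^{\gamma*x}$, $\gamma\ne0$, and the kernel of
$\chi_\gamma$ is $\{0,\gamma\}$. All sums over $\gamma$ run over these three
values.

An $[[n,k]]$ stabilizer code is a full joint eigenspace of the operators
$E_\bc$, $\bc\in S$, where $S\subseteq S^\perp$ and $|S|=2^{n-k}$ \cite{crss}.
Let $\be$ be the random error. The coset $\be+S^\perp$ is its syndrome, and the
coset $\be+S$ determines its action on the code. It is known that $F(Q)$ equals
the largest probability of guessing $\be+S$ from $\be+S^\perp$
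\cite[Prop.~III.1]{lyu}.

As in \cite{lyu}, we attach two entropies to an additive code $S$. Let $\X$ be
uniform on $S$ and $\X'$ uniform on $S^\perp$, both independent of $\be$. The
{\em equivocation} and the {\em syndrome deficit} are
\begin{align*}
K_p(S)&=H(\be\mid\be+S)=H(\X\mid\X+\be),\\
D_p(S)&=\ln|S|-H(\be+S^\perp)=n\ln4-H(\X'+\be).
\end{align*}
For a stabilizer code these definitions give
\begin{equation}\label{eq:logical}
H(\be+S\mid\be+S^\perp)=(k-n\Ch(p))\ln2+D_p(S)-K_p(S).
\end{equation}

We compare both entropies with the following quantity. Let $W_1,\ldots,W_n$ be
independent random subgroups of $\mF_4$. Each $W_i$ equals $\mF_4$ with
probability $u$, equals $\{0,\gamma\}$ with probability $v$ for each
$\gamma\neq0$, and equals $\{0\}$ with probability $1-u-3v$. Define
$$
\Lambda_{u,v}(S)=\E\ln|S\cap(W_1\times\cdots\times W_n)| .
$$
This is the equivocation of $\X$ when the receiver sees the cosets $X_i+W_i$. It
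is nondecreasing in $u$ and in $v$.

\section{Bound on the Equivocation via Erasures}\label{sec:erasure}

\subsection{An Inequality for Cosets of Additive Codes}

For $-1\le m\le1$ let
\begin{equation}\label{eq:psi}
\psi(m)={1+m\over2}\ln{1+m\over2}-{1-m\over2}\ln{1-m\over2}
=\sum_{j\ge1}{m-m^{2j+1}\over2j(2j+1)} .
\end{equation}
The second form follows from the Taylor series of $(1+m)\ln(1+m)$ and from
$\sum_{j\ge1}1/(2j(2j+1))=1-\ln2$.

\begin{lemma}\label{lem:odd}
Let ${\cal A}$ be a coset of an additive code in $\mF_4^n$, and let
$h_{i,\gamma}$ be real numbers. Let $\mu$ be the distribution on ${\cal A}$
proportional to $e^{U(\bc)}$, where
$U(\bc)=\sum_{i,\gamma}h_{i,\gamma}\chi_\gamma(c_i)$. Put
$m_{i,\gamma}=\E_\mu\chi_\gamma(c_i)$. Then
$$
\sum_{i,\gamma}h_{i,\gamma}\psi(m_{i,\gamma})\ge0 .
$$
\end{lemma}
\begin{IEEEproof}
Let $\nu$ be the distribution of the sum of $2j+1$ independent samples from
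$\mu$. Since $\mF_4$ has characteristic two, $\nu$ is supported on ${\cal A}$.
Also $\E_\nu\chi_\gamma(c_i)=m_{i,\gamma}^{2j+1}$. Adding an independent vector
cannot decrease the entropy, so $H(\nu)\ge H(\mu)$. Hence
$$
\sum_{i,\gamma}h_{i,\gamma}(m_{i,\gamma}-m_{i,\gamma}^{2j+1})
=\E_\mu U-\E_\nu U=D(\nu\|\mu)+H(\nu)-H(\mu)\ge0 .
$$
Summing over $j$ with the weights in (\ref{eq:psi}) gives the claim.
\end{IEEEproof}

\subsection{From the Symmetric Channel to an Erasure Channel}

For a nonnegative vector $f$ write $|f|=\sum_xf(x)$ and
$$
\cH(f)=\sum_{x:f(x)>0}f(x)\ln{|f|\over f(x)} .
$$
Fix $0<p<3/4$ and put
$$
g=(ab^3)^{1/4},\qquad T={1\over4}\ln{a\over b},\qquad
a_t=ge^{3t},\qquad b_t=ge^{-t},
$$
so that $a_T=a$ and $b_T=b$. For $t\ge0$ define $\eta(t)\ge0$ and $z(t)$ by
\begin{equation}\label{eq:eta}
\eta(t)\tanh\eta(t)=2t,\qquad z(t)={a_t-b_t\over\cosh\eta(t)} .
\end{equation}
We need the following comparison of binary channels, proved in the Appendix.

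\begin{lemma}\label{lem:binary}
For $t>0$, $\eta=\eta(t)$, and all $\pi_0,\pi_1\ge0$,
\begin{align*}
&\cH(a_t\pi_0,b_t\pi_1)+\cH(b_t\pi_0,a_t\pi_1)-2\cH(b_t\pi_0,b_t\pi_1)\\
&\qquad\le{z(t)\over2}\left[\cH(e^\eta\pi_0,e^{-\eta}\pi_1)
+\cH(e^{-\eta}\pi_0,e^\eta\pi_1)\right].
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:K}
Let $0<p<3/4$, $u=4g$, and $v=\int_0^Tz(s)\,ds$. Then $u+3v\le1$, and every
additive code $S$ of every length satisfies
$$
K_p(S)\le\Lambda_{u,v}(S).
$$
\end{theorem}
\begin{IEEEproof}
We describe a classical channel with input $\mF_4$ by a measure $\cW$ on
nonnegative likelihood vectors $L=(L(x))_{x\in\mF_4}$, such that
$\int L(x)\,d\cW(L)=1$ for every $x$. On input $x$ the output $L$ has
distribution $L(x)\,d\cW(L)$. If the input has distribution $\pi$, its
conditional entropy given the output is $\int\cH(\pi L)\,d\cW(L)$, where $\pi L$
is the entrywise product.

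{\em 1. A family of channels.}
For $0\le t\le T$ let $\cW_t$ consist of three parts.
\begin{enumerate}
\item[(i)] For each $y\in\mF_4$, weight $1$ on the vector
$$
L_y(x)=g\exp\Big(t\sum_\gamma\chi_\gamma(y)\chi_\gamma(x)\Big).
$$
It equals $a_t$ at $x=y$ and $b_t$ elsewhere.
\item[(ii)] For each $s\in(t,T]$ and each of the twelve ordered pairs
$(x_0,x_1)$ of distinct elements, weight $z(s)\,ds/2$ on the vector equal to
$e^\tau$ at $x_0$, to $e^{-\tau}$ at $x_1$, and to $0$ elsewhere. Here
$\tau=t\eta(s)/s$.
\item[(iii)] Weight $1-N(t)$ on the indicator of each single element, where
$$
N(t)=a_t+3b_t+3\int_t^Tz(s)\cosh(t\eta(s)/s)\,ds .
$$
\end{enumerate}
Parts (i) and (ii) have total probability $N(t)$ for every input. We have
$N(T)=1$. By (\ref{eq:eta}), the derivative $3(a_t-b_t)$ of $a_t+3b_t$ cancels
the term from the lower limit of the integral. The integrand increases with $t$,
so $N'(t)\ge0$. Thus $N(t)\le1$, and $\cW_t$ is a channel.

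The channel $\cW_T$ is the symmetric channel $x\mapsto x+e$. The channel $\cW_0$
reveals the coset $x+W$, with $W$ as in the definition of $\Lambda_{u,v}$. In
particular $u+3v=N(0)\le1$.

Let $K(t)$ be the equivocation of $\X$, uniform on $S$, when all coordinates are
sent through $\cW_t$. Then $K(T)=K_p(S)$ and $K(0)=\Lambda_{u,v}(S)$. Each
likelihood vector has a fixed support and entries smooth in $t$, and
$0\le\tau\le\eta(T)$. Hence $K$ is continuous on $[0,T]$ and continuously
differentiable on $(0,T)$. The same is true jointly if every coordinate has its
own parameter. It remains to prove that $K'(t)\le0$.

{\em 2. The derivative at one coordinate.}
Every vector in (i)--(iii) has the form
\begin{equation}\label{eq:form}
L(x)=\mbox{const}\cdot{\bf 1}_A(x)\exp\Big(\sum_\gamma h_\gamma(L)\chi_\gamma(x)\Big),
\end{equation}
where $A$ is a coset of a subgroup of $\mF_4$ and the $h_\gamma(L)$ are
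proportional to $t$. In (ii) we fix one $\gamma$ with
$\chi_\gamma(x_0)\ne\chi_\gamma(x_1)$, take $h_\gamma=\tau\chi_\gamma(x_0)$, and
set the other two coefficients to zero. In (iii) all three are zero.

For a nonzero $f\ge0$, let $f^{\gamma,\pm}$ be its restrictions to the sets
$\{\chi_\gamma=\pm1\}$, and let $m_\gamma(f)=\sum_x\chi_\gamma(x)f(x)/|f|$.
Since $\partial\cH/\partial f(x)=\ln(|f|/f(x))$ on the support of $f$, we get
\begin{equation}\label{eq:deriv}
{d\over d\epsilon}\cH(fe^{\epsilon\chi_\gamma})\Big|_{\epsilon=0}
=\cH(f^{\gamma,+})-\cH(f^{\gamma,-})-|f|\,\psi(m_\gamma(f)).
\end{equation}
Fix a distribution $\pi$ on $\mF_4$ and put
$$
J_t(\pi)=\int\cH(\pi L)\,d\cW_t(L),\qquad
\Gamma_t(\pi)=\int|\pi L|\sum_\gamma h_\gamma(L)\psi(m_\gamma(\pi L))\,d\cW_t(L).
$$
Vectors with $\pi L=0$ contribute nothing. Part (iii) also contributes nothing.
By (\ref{eq:deriv}), $\partial_tJ_t(\pi)$ is the sum of three terms.

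The last term of (\ref{eq:deriv}), taken over parts (i) and (ii), gives
$-\Gamma_t(\pi)/t$.

The first two terms of (\ref{eq:deriv}) vanish in part (ii), where each
restriction has at most one nonzero entry. In part (i), the restriction to a set
containing $y$ has sign $+$, and the restriction to its complement has sign $-$.
Every unordered pair $\{x_0,x_1\}$ is a level set of exactly one $\chi_\gamma$.
So these terms give the left side of Lemma~\ref{lem:binary}, with
$\pi_0=\pi(x_0)$ and $\pi_1=\pi(x_1)$, summed over the six pairs.

The moving endpoint $s=t$ in part (ii) gives minus the right side of
Lemma~\ref{lem:binary}, summed over the same six pairs.

By Lemma~\ref{lem:binary} we conclude that
\begin{equation}\label{eq:local}
\partial_tJ_t(\pi)\le-\Gamma_t(\pi)/t .
\end{equation}

{\em 3. The sum over coordinates.}
Let $L_1,\ldots,L_n$ be the outputs. Let $\pi_i$ be the conditional distribution
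of $X_i$ given all outputs except $L_i$. By the chain rule,
$$
H(\X\mid L_1,\ldots,L_n)=\E J_t(\pi_i)+H(\X\mid X_i,(L_j)_{j\ne i}).
$$
Neither $\pi_i$ nor the last term depends on the channel used at coordinate $i$.
Differentiating one coordinate at a time and using (\ref{eq:local}), we obtain
$$
K'(t)=\sum_i\E\,(\partial_tJ_t)(\pi_i)
\le-{1\over t}\sum_i\E\,\Gamma_t(\pi_i)
=-{1\over t}\,\E\sum_{i,\gamma}h_\gamma(L_i)\psi(m_\gamma(\pi_iL_i)).
$$
The last equality holds because, given the other outputs, $L_i$ has distribution
$|\pi_iL|\,d\cW_t(L)$.

Now fix all the outputs. By (\ref{eq:form}), the conditional distribution of
$\X$ has the form required in Lemma~\ref{lem:odd}, with
${\cal A}=S\cap(A_1\times\cdots\times A_n)$ and $h_{i,\gamma}=h_\gamma(L_i)$.
Its $i$-th marginal is $\pi_iL_i/|\pi_iL_i|$. So the sum under the last
expectation is nonnegative, and $K'(t)\le0$.
\end{IEEEproof}

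\noindent{\bf Remark}
The individual terms $\Gamma_t(\pi_i)$ can be negative. Lemma~\ref{lem:odd}
controls only their expected sum, and this is where additivity enters. The
resulting bound is close to the best possible in the following sense. If $S$ is
generated by one word of weight $n$, then $\Lambda_{u,v}(S)=(u+v)^n\ln2$, while
$K_p(S)^{1/n}\to2\sqrt{ab}+2b$. At $p=0.1515$ any bound of this form therefore
needs $u+v\ge0.515$, and Theorem~\ref{thm:K} has $u+v<0.5183$ by
Lemma~\ref{lem:uv} below.

\section{Bound on the Fidelity of Stabilizer Codes}\label{sec:stab}

In this section we use the constants
$$
p_*=0.1515,\qquad u_*=0.409,\qquad v_*=0.1093 .
$$
For a distribution $\pi$ on $\mF_4$ let $\delta(\pi)=\ln4-H(\pi)$. Let
\begin{equation}\label{eq:d}
d(m)=\sum_{j\ge1}{m^{2j}\over2j(2j-1)}
\end{equation}
be $\ln2$ minus the entropy of a random sign with mean $m$. The next two lemmas
are proved in the Appendix.

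\begin{lemma}\label{lem:uv}
For $p=p_*$ the numbers in Theorem~\ref{thm:K} satisfy $u<u_*$ and $v<v_*$.
\end{lemma}

\begin{lemma}\label{lem:single}
For $p=p_*$ and every distribution $\pi$ on $\mF_4$,
$$
\delta(\lambda\pi+b)\ge u_*\delta(\pi)+v_*\sum_\gamma d(m_\gamma(\pi)).
$$
\end{lemma}

Here $\lambda\pi+b$ is the output distribution of the symmetric channel with
input $\pi$. We pass from one coordinate to $n$ coordinates by the standard
replacement argument; compare \cite{ck}, \cite{lyu}.

\begin{theorem}\label{thm:KD}
For $0\le p\le p_*$ and every additive code $S$ we have $K_p(S)\le D_p(S)$.
\end{theorem}
\begin{IEEEproof}
Extra noise cannot decrease $K_p(S)$ or increase $D_p(S)$, so it suffices to
take $p=p_*$. Theorem~\ref{thm:K} and Lemma~\ref{lem:uv} give
$K_p(S)\le\Lambda_{u_*,v_*}(S)$. We show that $\Lambda_{u_*,v_*}(S)\le D_p(S)$.

Send the coordinates of $\X'$, uniform on $S^\perp$, through independent
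channels. Let $\Delta$ be the relative entropy of the output distribution with
respect to the output distribution for an input uniform on $\mF_4^n$.

If all the channels are symmetric channels, then $\Delta=D_p(S)$. Suppose
instead that the $i$-th channel reveals $W_i$ and $X'_i+W_i^\perp$, with $W_i$
drawn according to $(u_*,v_*)$. Given $W=W_1\times\cdots\times W_n$, the output
is uniform on $(S^\perp+W^\perp)/W^\perp$. This subgroup has index $|S\cap W|$
in $\mF_4^n/W^\perp$. Hence $\Delta=\Lambda_{u_*,v_*}(S)$.

Replace the channels of the second kind by symmetric channels one at a time. At
step $i$, let $\pi$ be the conditional distribution of $X'_i$ given the other
outputs. The reference distribution is a product, so by the chain rule $\Delta$
changes by
$$
\E\Big[\delta(\lambda\pi+b)-u_*\delta(\pi)-v_*\sum_\gamma d(m_\gamma(\pi))\Big].
$$
This is nonnegative by Lemma~\ref{lem:single}.
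\end{IEEEproof}

\begin{theorem}\label{thm:fid}
For $0\le p\le0.1515$ every $[[n,k]]$ stabilizer code $Q$ with $k\ge1$ satisfies
$$
1-F(Q)\ge{k-n\Ch(p)-1\over2k}.
$$
\end{theorem}
\begin{IEEEproof}
Given the syndrome, $\be+S$ takes at most $4^k$ values. Fano's inequality gives
$$
H(\be+S\mid\be+S^\perp)\le\ln2+2k(1-F(Q))\ln2 .
$$
By (\ref{eq:logical}) and Theorem~\ref{thm:KD}, the left side is at least
$(k-n\Ch(p))\ln2$.
\end{IEEEproof}

\section{Bound on the Coherent Information of a Nonadditive Code}\label{sec:nonadd}

\subsection{The Code}

Take $m$ index qubits and, for each $j\in\mF_2^m$, a separate block of $\ell$
qubits. The total length is $n=m+\ell2^m$. Let $\bw_j\in\mF_4^{n-m}$ equal
$\omega$ on block $j$ and $0$ elsewhere. Then $Z_j=E_{\bw_j}$ is the product of
$\sigma_z$ over block $j$. Define
\begin{equation}\label{eq:code}
Q_{m,\ell}=\Big\{2^{-m/2}\sum_j|j\rangle\otimes Z_j|\phi\rangle:\
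|\phi\rangle\in\mathbb{C}^{2^{n-m}}\Big\}.
\end{equation}
For a computational basis state $|\phi\rangle$, the sign of $|j\rangle$ records
the parity of block $j$. The map in (\ref{eq:code}) is an isometry, so the code
has dimension $2^{n-m}$. Its maximally mixed state is
\begin{equation}\label{eq:rho}
\rho=2^{-n}\sum_{j,j'}|j\rangle\langle j'|\otimes Z_jZ_{j'} .
\end{equation}
We estimate the two relative entropies in (\ref{eq:gain}) for this state.

\begin{lemma}\label{lem:B}
For $0\le p\le3/4$ we have $D(\rho_B\|I/2^n)\le\lambda^{2\ell}m\ln2$.
\end{lemma}
\begin{IEEEproof}
The terms of (\ref{eq:rho}) with $j=j'$ add up to $I/2^n$. For $j\ne j'$ the
operator $Z_jZ_{j'}$ has weight $2\ell$. Hence the noise on the blocks turns
$\rho$ into $\lambda^{2\ell}\rho+(1-\lambda^{2\ell})I/2^n$. By convexity, the
relative entropy of this state with respect to $I/2^n$ is at most
$\lambda^{2\ell}D(\rho\|I/2^n)=\lambda^{2\ell}m\ln2$. The noise on the index
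qubits cannot increase it.
\end{IEEEproof}

\subsection{A Test for the Environment}

Let $r$ be a positive integer, and set $m=728r$ and $\ell=41r$. We list the
composition of a vector in the order $0,\omega,1,\omega^2$. Let
${\cal T}_1\subset\mF_4^m$ consist of the vectors of composition
$(560r,56r,56r,56r)$. Let ${\cal T}_2\subset\mF_4^\ell$ consist of those of
composition $(30r,5r,3r,3r)$. Put
\begin{equation}\label{eq:ab}
\alpha=P({\cal T}_1)P({\cal T}_2)=|{\cal T}_1||{\cal T}_2|\,a^{590r}b^{179r},
\qquad
\beta=2^m\,{a^{590r}b^{179r}\over a^{5r}b^{36r}} .
\end{equation}

\begin{lemma}\label{lem:E}
For $0<p\le3/4$ there is an orthogonal projector $\Pi$ with
$\Tr(\Pi\rho_E)\ge\alpha$ and $\Tr(\Pi\Sigma)\le\beta$.
\end{lemma}
\begin{IEEEproof}
Let $|\Omega\rangle$ be maximally entangled between the block qubits and a
reference system of the same size. The vectors
$|\Omega_\bu\rangle=(E_\bu\otimes I)|\Omega\rangle$, $\bu\in\mF_4^{n-m}$, form
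an orthonormal basis. The vector
$2^{-m/2}\sum_j|j\rangle|\Omega_{\bw_j}\rangle$ purifies $\rho$.

Write an error as $(\bff,\be)$, where $\bff$ acts on the index qubits and $\be$
on the blocks. Up to a phase it sends $|j\rangle|\Omega_{\bw_j}\rangle$ to
$|j+x(\bff)\rangle|\Omega_{\be+\bw_j}\rangle$. Here $x(\bff)\in\mF_2^m$ is the
pattern of bit flips in $\bff$.

Apply (\ref{eq:isom}) and expand the receiver and the reference in the basis
$|i\rangle|\Omega_\bu\rangle$. We obtain
$\rho_E=\sum_{i,\bu}|\xi_{i,\bu}\rangle\langle\xi_{i,\bu}|$, where
$$
|\xi_{i,\bu}\rangle=2^{-m/2}\sum_\bff\varepsilon_{i,\bu,\bff}
\sqrt{P(\bff)P(\be)}\,|\bff,\be\rangle,
\qquad j=i+x(\bff),\quad\be=\bu+\bw_j,
$$
and $|\varepsilon_{i,\bu,\bff}|=1$. Call a term of this sum good if
$\bff\in{\cal T}_1$ and the restriction of $\be$ to block $j$ lies in
${\cal T}_2$. Let $|\xi'_{i,\bu}\rangle$ be the sum of the good terms. Let $\Pi$
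project onto the span of all the $|\xi'_{i,\bu}\rangle$.

The terms of $|\xi_{i,\bu}\rangle$ are mutually orthogonal, so
$\langle\xi'_{i,\bu}|\xi_{i,\bu}\rangle=\|\xi'_{i,\bu}\|^2$. By the
Cauchy--Schwarz inequality, $\|\Pi\xi_{i,\bu}\|\ge\|\xi'_{i,\bu}\|$. The map
$(i,\bu,\bff)\mapsto(j,\be,\bff)$ is a bijection. Hence
$$
\Tr(\Pi\rho_E)\ge\sum_{i,\bu}\|\xi'_{i,\bu}\|^2
=2^{-m}\sum_jP({\cal T}_1)P({\cal T}_2)=\alpha .
$$

In a good term, $\bu$ and $\be$ agree outside block $j$. On that block $\bu$ has
exactly $5r$ zeros and $36r$ nonzero entries. So every good term satisfies
$$
P(\bff)P(\be)=2^{-m}\beta P(\bu).
$$
Thus each nonzero $|\xi'_{i,\bu}\rangle$ is an eigenvector of $\Sigma$ with
eigenvalue $2^{-m}\beta P(\bu)$. Choose a basis of the range of $\Pi$ among
these eigenvectors. Then $\Tr(\Pi\Sigma)$ is the sum of the corresponding
eigenvalues, which is at most $\sum_{i,\bu}2^{-m}\beta P(\bu)=\beta$.
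\end{IEEEproof}

\begin{theorem}\label{thm:nonadd}
For all sufficiently large $r$, the maximally mixed state $\rho$ of
$Q_{728r,41r}$ satisfies
$$
I_c(\rho)>n\Ch(p)\ln2\quad\mbox{for every }0.151\le p\le3/4 .
$$
\end{theorem}
\begin{IEEEproof}
First let $p=0.151$. Then
$$
\ln a=-0.1636960\ldots,\qquad \ln b=-2.9890877\ldots,\qquad
\ln\lambda=-0.2248116\ldots
$$
By Stirling's formula, as $r\to\infty$,
\begin{align*}
r^{-1}\ln|{\cal T}_1|&\to728\ln13-560\ln10=577.835\ldots,\\
r^{-1}\ln|{\cal T}_2|&\to41\ln41-30\ln30-5\ln5-6\ln3=35.581\ldots
\end{align*}
Substitution in (\ref{eq:ab}) gives
$$
r^{-1}\ln\alpha\to-18.210\ldots,\qquad
r^{-1}\ln\lambda^{2\ell}=-18.434\ldots,\qquad
r^{-1}\ln\beta=-18.590\ldots
$$
So for large $r$ we have $\alpha\ge e^2\beta$ and $\alpha>\lambda^{2\ell}m\ln2$.

Let $\alpha'=\Tr(\Pi\rho_E)\ge\alpha$ and $\beta'=\Tr(\Pi\Sigma)\le\beta$, with
$\Pi$ from Lemma~\ref{lem:E}. Relative entropy does not increase under the
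measurement $\{\Pi,I-\Pi\}$. Therefore
$$
D(\rho_E\|\Sigma)\ge\alpha'\ln{\alpha'\over\beta'}+(1-\alpha')\ln(1-\alpha')
\ge\alpha'\Big(\ln{\alpha'\over\beta'}-1\Big)\ge\alpha .
$$
With Lemma~\ref{lem:B} this gives $D(\rho_E\|\Sigma)>D(\rho_B\|I/2^n)$.

A larger $p$ is obtained by adding noise to the output. This cannot increase
$D(\rho_B\|I/2^n)$. It cannot decrease $D(\rho_E\|\Sigma)$ either. Indeed, that
quantity compares the environment states for the inputs $\rho$ and $I/2^n$ and
does not depend on the isometry realizing the channel. For the composed isometry
the new environment contains the old one. The claim now follows from
(\ref{eq:gain}).
\end{IEEEproof}

\section{Capacities of Stabilizer and Unrestricted Codes}\label{sec:cap}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $p\le0.1515$. By Theorem~\ref{thm:fid}, long stabilizer codes of rate at
least $R>\Ch(p)$ have $1-F(Q)$ bounded away from zero. Every rate below $\Ch(p)$
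is achieved by random stabilizer codes \cite{bdsw}, \cite{ash}. Hence
$C_{stab}(p)=\Ch(p)$.

Let $0.151\le p\le3/4$. Fix one $r$ for which Theorem~\ref{thm:nonadd} holds.
Then (\ref{eq:lsd}) gives $C(p)>\Ch(p)$.
\end{IEEEproof}

\noindent{\bf Remark}
Linear stabilizer codes \cite{ash} and CSS codes \cite[Th.~III.2]{lyu} also
achieve $\Ch(p)$. So for $p\le0.1515$ the three families considered in
\cite{ash} have the same capacity under optimal decoding. For
$0.151\le p\le0.1515$ all three fall short of $C(p)$. M.~Tomamichel \cite{tom}
proved that the fidelity of stabilizer codes tends to zero at every rate above
$C_{stab}(p)$. On our interval there are thus rates at which the fidelity of
every sequence of stabilizer codes tends to zero, while that of suitable
nonadditive codes tends to one.

\noindent{\bf Remark}
The gain in Theorem~\ref{thm:nonadd} is exponentially small in $r$ and is spread
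over more than $2^{728r}$ qubits. The construction proves strict inequality and
is not meant as a practical code. We do not claim that either endpoint of the
interval is sharp. The upper endpoint is dictated by Lemma~\ref{lem:single},
which is nearly tight for a point mass. Our results do not decide whether
$C_{stab}(p)$ vanishes at a smaller $p$ than $C(p)$.

\section{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:binary}]
By homogeneity assume $\pi_0+\pi_1=1$. Put $m=\pi_0-\pi_1$ and
$H_0=\cH(\pi_0,\pi_1)$. For this input, the binary symmetric channel with
crossover probability $(1-\theta)/2$ has mutual information
$$
I(\theta)=d(\theta)-d(\theta m)
=\sum_{j\ge1}{\theta^{2j}\over2j-1}\cdot{1-m^{2j}\over2j},
$$
where $d$ is defined in (\ref{eq:d}). Also
$\theta\operatorname{artanh}\theta=\sum_{j\ge1}\theta^{2j}/(2j-1)$. So
$I(\theta)/(\theta\operatorname{artanh}\theta)$ is a weighted mean of the
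sequence $(1-m^{2j})/(2j)$, which is nonincreasing in $j$. The derivative of
this mean in $\ln\theta$ is the covariance of the sequence with $2j$. Hence the
mean is nonincreasing in $\theta$.

Let $\theta=(a_t-b_t)/(a_t+b_t)=\tanh2t$ and $\theta'=\tanh\eta$. By
(\ref{eq:eta}), $\eta\ge2t$, so $\theta'\ge\theta$. Further,
$\theta\operatorname{artanh}\theta=2t\theta$ and
$\theta'\operatorname{artanh}\theta'=2t$. Therefore
$\theta I(\theta')\le I(\theta)$.

The left side in the lemma equals $(a_t-b_t)H_0-(a_t+b_t)I(\theta)$. The right
side equals $(a_t-b_t)(H_0-I(\theta'))$. The claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:uv}]
Here $a=0.8485$ and $b=0.0505$. So $g=0.102242\ldots$, $T=0.705374\ldots$, and
$u=4g<0.409$.

Put $\zeta(t)=1/\cosh\eta(t)$. Differentiating (\ref{eq:eta}), we find
$$
\zeta'(t)=-{2\over\cosh\eta+\eta/\sinh\eta}.
$$
The derivative of the denominator in $\eta$ is
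$\cosh\eta\,(\sinh\eta\cosh\eta-\eta)/\sinh^2\eta>0$. Hence $\zeta$ is convex.

At $x=0.771,\ 1.199,\ 1.545$ the function $x\tanh x$ takes the values
$0.4992\ldots$, $0.9991\ldots$, $1.4105\ldots$. These are less than $1/2$, $1$,
and $2T$ respectively. Evaluating $1/\cosh x$ at the same points gives
$$
\zeta(0)=1,\qquad\zeta(1/4)<0.7621,\qquad\zeta(1/2)<0.5528,\qquad\zeta(T)<0.4081 .
$$
Let $\hat\zeta\ge\zeta$ be the piecewise linear function with these four values.
Its slopes are $-0.9516$, $-0.8372$, and $-0.70456\ldots$. Let
$$
G(t)={e^{3t}\over9}-e^{-t}-{4t\over3}+{8\over9}.
$$
Then $G''(t)=e^{3t}-e^{-t}$ and $G(0)=G'(0)=0$. To five decimal places,
$$
G(1/4)=0.01198,\quad G(1/2)=0.11366,\quad G(T)=0.37657,\quad G'(T)=1.92689 .
$$
Integration by parts gives
$$
{v\over g}\le\int_0^T\hat\zeta G''\,dt
=\hat\zeta(T)G'(T)-\int_0^T\hat\zeta'G'\,dt
<0.7864+0.0115+0.0852+0.1853=1.0684 .
$$
Thus $v<0.1093$.
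\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:single}]
Put $y_x=4\pi(x)$, so that $y_x\ge0$ and $\sum_xy_x=4$. With
$\varphi(y)=y\ln y-y+1$ we have $\delta(\pi)={1\over4}\sum_x\varphi(y_x)$. From
(\ref{eq:d}), $d(m)\le m^2\ln2$. By Parseval's identity,
$\sum_\gamma m_\gamma(\pi)^2={1\over4}\sum_x(y_x-1)^2$. Since $\lambda=0.798$,
it suffices to prove that $\sum_x\Phi(y_x)\ge0$, where
$$
\Phi(y)=\varphi(0.798y+0.202)-0.409\,\varphi(y)-0.1093\,(\ln2)(y-1)^2 .
$$

The function $y(0.798y+0.202)\Phi''(y)$ is a quadratic polynomial with negative
leading coefficient. Its roots are $y_-=0.34\ldots$ and $y_+=1.96\ldots$. Hence
$\Phi$ is concave on $[0,y_-]$, convex on $[y_-,y_+]$, and concave on
$[y_+,4]$. We have $\Phi(1)=\Phi'(1)=0$, and direct evaluation gives
$$
\Phi(0)>-0.0099,\quad\Phi(0.01)>0.0019,\quad\Phi(1.33)>0.0035,\quad
\Phi(1.99)>0.0227,\quad\Phi(4)>0.0306 .
$$
It follows that $\Phi\ge0$ on $[0.01,4]$ and $\Phi>-0.0099$ on $[0,0.01]$.

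Let $j$ be the number of the $y_x$ that are less than $0.01$. Then $j\le3$. We
must show that the other coordinates contribute at least $0.0099j$. This is
clear for $j=0$.

Let $j=1$. By convexity, $\Phi(y_+)\ge(0.96/0.33)\Phi(1.33)>0.01$. So
$\Phi>0.01$ on $[y_+,4]$, and we are done if some coordinate lies there.
Otherwise the three other coordinates lie in $[0.01,y_+]$ and have mean at least
$1.33$. On this interval $\Phi(\max\{y,1\})$ is convex, nondecreasing, and at
most $\Phi(y)$. By Jensen's inequality they contribute at least
$3\Phi(1.33)>0.0105$.

Let $j=2$. Then some coordinate lies in $[1.99,4]$, where $\Phi>0.0227$ by
concavity.

Let $j=3$. Then the remaining coordinate lies in $[3.97,4]$. The chord between
$1.99$ and $4$ shows that $\Phi>0.0304$ there, and this exceeds
$3\cdot0.0099=0.0297$.
\end{IEEEproof}

\end{document}
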